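\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{\textbf{Slice Dimension and Generalization for U-Statistics}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the Rademacher chaos of a set of matrices by the complexity of its
individual rows and columns. It follows that a U-process of any order differs
from its linear part by $O(\ln n/n)$ whenever its slices, obtained by fixing
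all arguments but one, have a VC dimension with finite second moment. The
class itself may have infinite VC dimension and a divergent entropy integral.
The rate is optimal, including the logarithm. For binary valued classes the
result gives a characterization: a distribution free uniform law of large
numbers already implies this linearization, and with it the central limit
theorem. Examples include learning a combination of countably many kernels
without a norm constraint, ranking with nonparametric scores, and clustering
with arbitrarily many clusters.
\end{abstract}

\section{Introduction}

Kernel alignment, similarity learning, ranking and clustering select a
hypothesis by minimizing an average over pairs of examples. Such an average is
a U-statistic. It is the sum of an ordinary sample mean and a remainder. Fast
rates and limit distributions are obtained by showing that the remainder is
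uniformly of smaller order than $n^{-1/2}$, and we ask which hypothesis
classes allow this.

Our starting point is a result of Maurer and Pontil \cite{MP}. In multiple
kernel learning they replaced the number of kernels by $\E\sum_jK_j(X,X)$,
which measures how much of the model is felt at a single point. Their argument
uses the fact that the quadratic forms involved are positive semidefinite.
Positivity is lost once a pairwise loss is applied to the kernel, and the
available bounds then require the class to be small as a whole. We show that a
condition at single points is still enough, and that for binary valued classes
no distribution free theory can ask for less.

\bigskip

Let $d\geq2$ and let $\cF$ be a countable class of symmetric measurable
functions $f:\cX^d\to[0,1]$. Let $X_1,\dots,X_n$ be iid with law $P$ and
empirical measure $P_n$, where $n\geq d$. The U-statistic and its linear part
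are
\[
U_nf=\frac{(n-d)!}{n!}\sum_{i_1,\dots,i_d\ \mathrm{distinct}}
f(X_{i_1},\dots,X_{i_d}),
\qquad
L_nf=d\,\big((P_n-P)\otimes P^{d-1}\big)f ,
\]
and the quantity to be bounded is
\[
\Delta_n=\E\sup_{f\in\cF}\big|U_nf-P^df-L_nf\big| .
\]
A minimizer of $U_nf$ minimizes the sample mean $P^df+L_nf$ up to an expected
error of $2\Delta_n$. A bound on $\Delta_n$ therefore makes the theory of
ordinary empirical risk minimization available \cite{CLV}. The classical bound
goes back to Nolan and Pollard \cite{NP} (see also \cite{AG,dlPG}).

\begin{theorem}\label{thm:classical}
Let $d=2$. If the subgraphs of the members of $\cF$ form a class of VC
dimension at most $V$, where $V\geq1$, then $\Delta_n\leq CV/n$.
\end{theorem}

Here and below $C$ and $c$ are positive absolute constants, and $C_d$ depends
only on $d$. Later developments, such as \cite{Sherman,AG,CK,MY}, likewise
rest on the metric entropy of $\cF$ as a class on $\cX^d$, or on chaining in
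this class.

Decoupling and symmetrization reduce the problem to the \emph{Rademacher
chaos} of a nonempty set $\cA$ of $n\times n$ matrices,
\[
\cS(\cA)=\E\sup_{A\in\cA}\Big|\sum_{i,j=1}^n\epsilon_i\epsilon_j'A_{ij}\Big| ,
\]
where the $\epsilon_i$ and $\epsilon_j'$ are independent uniform signs. Such
complexities were applied to kernel learning in \cite{YC}. Write
$\cA_{i\cdot}$ for the set of $i$-th rows of the members of $\cA$, and
$\cA_{\cdot j}$ for the set of $j$-th columns. Our main result involves only
these sets. It is proved in Section~\ref{sec:bounds}.

\begin{theorem}\label{thm:main}
Let $\cA\subseteq\{0,1\}^{n\times n}$. Suppose that $\cA_{i\cdot}$ has VC
dimension at most $u_i$ and $\cA_{\cdot j}$ has VC dimension at most $v_j$,
where $1\leq u_i,v_j\leq n$. Then
\begin{eqnarray*}
\cS(\cA)&\leq&C\sqrt{\sum_i\ln\big(e|\cA_{i\cdot}|\big)}\
\sqrt{\sum_jv_j\ln\frac{en|\cA_{\cdot j}|}{v_j}}\\
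&\leq&2C\sqrt{\sum_iu_i\ln\frac{en}{u_i}}\ \sqrt{\sum_jv_j^2\ln\frac{en}{v_j}} .
\end{eqnarray*}
\end{theorem}

If all dimensions are at most $v$, the bound is of order $v^{3/2}n\ln(en/v)$.
Treating the columns separately and adding the results gives only
$v^{1/2}n^{3/2}$. The theorem says that cancellation takes place in both
indices at once, although the hypothesis concerns one index at a time.

To obtain a distribution dependent statement, define the \emph{slice
dimension} of $\cF$ at $w\in\cX^{d-1}$ by
\[
v_\cF(w)=\max\Big\{1,\ \sup_{t}\ \mathrm{VCdim}
\big\{\{x:f(x,w)>t\}:f\in\cF\big\}\Big\}.
\]
It is finite if the slice $\{f(\cdot,w):f\in\cF\}$ is VC-subgraph or VC-major,
and more generally if the slice is weakly VC-major in the sense of
\cite{Baraud}.

\begin{theorem}\label{thm:dist}
Let $v\geq v_\cF$ be measurable and let $W$ have law $P^{d-1}$. Then
\begin{equation}\label{eq:dist}
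\Delta_n\leq C_d\sqrt{\E v(W)\ \E v(W)^2}\ \frac{\ln n}{n}.
\end{equation}
If $v$ is constant and $v\leq n$, then
$\Delta_n\leq C_d\,v^{3/2}\ln(en/v)/n$.
\end{theorem}

Thus the second moment condition $\E v(W)^2<\infty$ takes the place of a
finite dimension. The logarithm is absent from Theorem~\ref{thm:classical},
but here it cannot be removed.

\begin{theorem}\label{thm:lower}
For every integer $r\geq1$ there are a distribution $P$ and a countable class
$\cF$ of symmetric functions $\cX^2\to\{0,1\}$ with $v_\cF\leq3r$ such that,
for all $n\geq Cr$,
\[
\Delta_n\geq c\,\frac{r\ln(n/r)}{n}.
\]
\end{theorem}

The two bounds agree in their dependence on $n$ and differ by the square root
of the dimension. For binary valued classes they lead to a characterization.

\begin{corollary}\label{cor:char}
If the members of $\cF$ take values in $\{0,1\}$, the following are
equivalent:
\begin{itemize}
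\item[\emph{(i)}] $v_\cF$ is bounded;
\item[\emph{(ii)}] $\sup_P\E\sup_f|U_nf-P^df|\to0$;
\item[\emph{(iii)}] $\sup_P\E\sup_f|L_nf|=O(n^{-1/2})$ and
$\sup_P\Delta_n=O(\ln n/n)$.
\end{itemize}
If they hold, then for every $P$ the process $\sqrt n(U_n-P^d)$ converges in
law in $\ell_\infty(\cF)$ to a Gaussian process. Moreover, for $d=2$,
\[
\sup_{\mathbf x,\mathbf y\in\cX^n}\cS\big(\{(f(x_i,y_j))_{i,j}:f\in\cF\}\big)
\]
is $O(n\ln n)$ if they hold, and at least $n^{3/2}/\sqrt8$ for all $n$ if they
fail.
\end{corollary}

For binary valued classes $\sup_wv_\cF(w)$ is essentially the graph VC
dimension of Livni and Mansour \cite{LM} and the $\mathrm{VCN}_d$ dimension of
Coregliano and Malliaris \cite{CM}. These are the works closest to ours, and
the equivalence of (i) and (ii) is due to them. They bound the whole deviation
$U_nf-P^df$, so they cannot give more than $n^{-1/2}$ for $\Delta_n$. A packing
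lemma for such classes is proved in \cite{CM2}. For positive semidefinite
kernels, Ying and Zhou \cite{YZ} characterized the uniform law of large numbers
for the union of the associated unit balls by the functions $K(x,\cdot)$. To
our knowledge, no bound $\Delta_n=o(n^{-1/2})$ was known under a condition on
the slices alone.

\bigskip

Section~\ref{sec:examples} computes the slice dimension for several learning
problems. Section~\ref{sec:proofs} contains the proofs, and
Section~\ref{sec:ext} treats slices with polynomial covering numbers. We end
with some open questions.

\section{Examples}\label{sec:examples}

Each example is understood to be restricted to an arbitrary countable
subclass. The linear part causes no difficulty. Writing
$f=\int_0^1\one\{f>t\}\,dt$ and applying the classical bound for VC classes of
sets \cite{vdVW} for each $t$ and $w$, we find
\begin{equation}\label{eq:linear}
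\E\sup_{f\in\cF}|L_nf|\leq\frac{Cd\ \E\sqrt{v(W)}}{\sqrt n}.
\end{equation}
So $v_\cF$ controls both parts of the U-statistic.

\subsection{Kernel Learning}

Let $(K_j)_{j\in\mathcal J}$ be a countable family of positive semidefinite
kernels, let the labels be $\pm1$, and let $\phi:\R\to[0,1]$ be nonincreasing.
A combination of the kernels can be learned by minimizing the average of
\[
f_\beta\big((x,y),(x',y')\big)=\phi\Big(yy'\sum_j\beta_jK_j(x,x')\Big).
\]
We allow all finitely supported real vectors $\beta$, without a bound on their
norm or on the size of their support.

Put $J(x)=\{j:K_j(x,x)>0\}$. If $j\notin J(x')$, then $K_j(\cdot,x')=0$ by the
Cauchy--Schwarz inequality. The level sets of the slice at $(x',y')$ are
therefore obtained by thresholding a vector space of dimension at most
$|J(x')|$. By \cite{Dudley} this gives $v_\cF(x',y')\leq\max\{1,|J(x')|\}$.
Hence $\Delta_n=O(\ln n/n)$ whenever
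\[
\E|J(X)|^2<\infty .
\]
The class itself has in general infinite VC dimension, already when
$K_j(x,x')=\one_{B_j}(x)\one_{B_j}(x')$ with disjoint sets $B_j$.

\subsection{Structured Sparsity}

For a countable set $\mathcal M$ of operators on a Hilbert space, as in
\cite{MP}, take $K_M(x,x')=\langle Mx,Mx'\rangle$. The condition becomes
\[
\E\,\big|\{M\in\mathcal M:MX\neq0\}\big|^2<\infty .
\]
If the $M$ are projections onto groups of coordinates, which may overlap, this
is the second moment of the number of groups which an example touches. With
single coordinates it covers the learning of word weights over an infinite
vocabulary, provided that the length of a document has finite variance.
Compared with the condition $\E\sum_M\|MX\|^2<\infty$ of \cite{MP}, we need
exact zeros in the data, but no constraint on the weights.

\subsection{Ranking}

A scoring function $s$ has the loss
$f_s=\one\{(y-y')(s(x)-s(x'))<0\}$. Suppose that all sets $\{s>t\}$ and
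$\{s\geq t\}$ belong to a class of VC dimension $V\geq1$. A set shattered by
the slice at $(x',y')$ has at most $V$ points with $y<y'$, at most $V$ with
$y>y'$, and no others. So $v_\cF\leq2V$.

In \cite{CLV} the remainder is bounded explicitly when the ranking rules form
a VC class on pairs, which is a stronger requirement. For example, the
unimodal functions on the real line have $V=2$, but they can order the pairs
$(-i,i)$, $i\in\mathbb N$, in all possible ways.

\subsection{Clustering}

Let $D$ be a symmetric dissimilarity with values in $[0,1]$. The within
cluster scatter of a partition \cite{Clemencon} is the U-statistic of the
function which equals $D(x,x')$ if $x$ and $x'$ lie in the same cell, and zero
otherwise. The slice at $x'$ depends only on the cell containing $x'$. If all
cells come from a class of VC dimension $V\geq1$, then $v_\cF\leq V$, whatever
the number of cells. For all axis parallel trees in $\R^p$, of any depth, we
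get $v_\cF\leq2p$.

Uniform entropy is of no help here. Take $D=1$ and $m$ cells of equal
probability, each of which may or may not be cut in half. At an
$L_2(P^2)$-scale $\eta$ of order $m^{-1/2}$ the metric entropy is of order
$\eta^{-2}$, so the integral of the uniform entropy used in \cite{NP} diverges.

\subsection{Monotone Kernels}

The symmetric functions $[0,1]^d\to[0,1]$ which are nondecreasing in each
argument have $v_\cF=1$. Hence $\Delta_n\leq C_d\ln n/n$ for every $d$ and
every $P$.

\section{Proofs}\label{sec:proofs}

The idea behind Theorem~\ref{thm:main} is as follows. A batch of random rows
of $A$ is a training set for all columns simultaneously, so it determines $A$
approximately. A second batch determines the same matrix. What matters is
therefore only the information shared by the two batches, and this information
can be summed over all batch sizes by telescoping.

\subsection{Notation and Auxiliary Results}

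We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm
of a matrix, and $\mathsf I$ for mutual information. The symbol $\epsilon$
denotes a vector of $n$ independent uniform signs. The indices
$\iota_1,\iota_2,\dots$ are independent and uniform on $\{1,\dots,n\}$, and
independent of all signs. We put $\kappa=\lceil\log_2n\rceil$, so that
$n\leq2^\kappa<2n$.

We use the optimal PAC learner of Hanneke \cite{Hanneke}, for the uniform
distribution on a finite set.

\begin{theorem}\label{thm:hanneke}
There is an absolute constant $C_0$ with the following property. Let
$\cB\subseteq\{0,1\}^n$ have VC dimension at most $v$, where $v\geq1$. For
every $s\geq1$ there is a rule which computes $\hat b\in\{0,1\}^n$ from
$(\iota_t,b_{\iota_t})_{t\leq s}$ such that, for all $b\in\cB$ and $u>0$,
\[
\Pr\big\{\|b-\hat b\|_1>C_0\,n(v+u)/s\big\}\leq e^{-u}.
\]
\end{theorem}

The next two inequalities are known. The first is of the type used in
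\cite{RZ,AAV}. The second is a version of the bound in \cite{MPR}, which
refines the main lemma of \cite{MP}.

\begin{lemma}\label{lem:aux}
\emph{(i)} If $Y$ is a random vector with finitely many values, which may
depend on $\epsilon$, then
\[
\E\langle Y,\epsilon\rangle\leq\sqrt{2\,\mathsf I(Y;\epsilon)\,\E\|Y\|^2}.
\]
\emph{(ii)} If $\mathcal Q$ is a finite set of positive semidefinite matrices,
then
\[
\E\max_{Q\in\mathcal Q}\langle Q\epsilon,\epsilon\rangle
\leq2\max_{Q\in\mathcal Q}\tr Q+4\max_{Q\in\mathcal Q}\|Q\|\,\ln|\mathcal Q| .
\]
\end{lemma}

\begin{proof}
(i) Under the product of the two marginal laws, the expectation of
$\exp(\lambda\langle Y,\epsilon\rangle-\lambda^2\|Y\|^2/2)$ is at most $1$.
The variational formula for relative entropy gives
$\lambda\E\langle Y,\epsilon\rangle\leq\mathsf I(Y;\epsilon)+\lambda^2\E\|Y\|^2/2$.
Now optimize over $\lambda>0$.

(ii) Let $g$ be standard Gaussian and $\lambda=1/(4\max\|Q\|)$. Then
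\[
\E e^{\lambda\langle Q\epsilon,\epsilon\rangle}
=\E e^{\sqrt{2\lambda}\langle Q^{1/2}g,\epsilon\rangle}
\leq\E e^{\lambda\langle Qg,g\rangle}
=\det(I-2\lambda Q)^{-1/2}\leq e^{2\lambda\tr Q}.
\]
Sum over $Q$ and apply Jensen's inequality.
\end{proof}

\subsection{Rademacher Averages and Learning Curves}

The following lemma is the central step. It bounds a Rademacher average by the
entropy of a \emph{single} observation and the accumulated risk of an
estimator. Chaining with mutual information is due to \cite{AAV}, and related
arguments yield sharp bounds for Gaussian and Bernoulli processes
\cite{Liu,LZ}. The information shared by two batches of observations is the
predictive information of \cite{BNT}.

\begin{lemma}\label{lem:key}
Let $T$ be a finite set, let $z:T\to\R^n$, and let $\rho_1,\dots,\rho_n$ be
functions on $T$. For $0\leq k\leq\kappa$ let $\hat z_k$ be an $\R^n$-valued
function of $2^k$ observations, and put
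\[
e_k(a)=\E\Big\|z(a)-\hat z_k\big((\iota_t,\rho_{\iota_t}(a))_{t\leq2^k}\big)\Big\|^2 ,
\]
\[
h=\frac1n\sum_{i=1}^n\ln|\rho_i(T)|,\qquad
\Gamma=\max_{a\in T}\Big(\|z(a)\|^2+\sum_{k=0}^\kappa2^ke_k(a)\Big).
\]
Then
\[
\E\max_{a\in T}|\langle z(a),\epsilon\rangle|\leq\big(36\sqrt h+7\big)\sqrt\Gamma .
\]
\end{lemma}

\begin{proof}
Let $a^*=a^*(\epsilon)$ maximize $\langle z(a),\epsilon\rangle$, and put
$Z_t=(\iota_t,\rho_{\iota_t}(a^*))$. The $Z_t$ are iid given $\epsilon$. Let
$H_s$ be the entropy of $(Z_1,\dots,Z_s)$. Then $H_1\leq\ln n+h$ and
$H_s\geq s\ln n$.

Fix $k$, let $s=2^k$, and consider the batches $\mathbf Z=(Z_1,\dots,Z_s)$ and
$\mathbf Z'=(Z_{s+1},\dots,Z_{2s})$. Their mutual information is
$\mu_k=2H_s-H_{2s}$. Therefore
\begin{equation}\label{eq:telescope}
\sum_{k=0}^\kappa\frac{\mu_k}{2^{k+1}}
=\sum_{k=0}^\kappa\Big(\frac{H_{2^k}}{2^k}-\frac{H_{2^{k+1}}}{2^{k+1}}\Big)
\leq H_1-\ln n\leq h .
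\end{equation}

Now draw $\mathbf Z''$ from the conditional law of $\mathbf Z'$ given
$\mathbf Z$, conditionally independently of $\epsilon$ given $\mathbf Z$, and
put $Y_k=\hat z_k(\mathbf Z'')$. The pairs $(\mathbf Z,\mathbf Z'')$ and
$(\mathbf Z,\mathbf Z')$ have the same law. Since
$\epsilon\to\mathbf Z\to\mathbf Z''\to Y_k$ is a Markov chain,
\begin{equation}\label{eq:info}
\mathsf I(Y_k;\epsilon)\leq\mathsf I(\mathbf Z;\mathbf Z'')=\mu_k .
\end{equation}
Let $\bar e_k=\E e_k(a^*)$. Both $\hat z_k(\mathbf Z)$ and
$\hat z_k(\mathbf Z')$ are at $L_2$-distance $\sqrt{\bar e_k}$ from $z(a^*)$.
By the equality of laws, $\hat z_k(\mathbf Z)$ and $Y_k$ are at distance at
most $2\sqrt{\bar e_k}$. Thus
\begin{equation}\label{eq:close}
\big(\E\|z(a^*)-Y_k\|^2\big)^{1/2}\leq3\sqrt{\bar e_k}.
\end{equation}

Both \eqref{eq:info} and \eqref{eq:close} depend only on the law of
$(\epsilon,Y_k)$. We may therefore take $Y_0,\dots,Y_\kappa$ to be
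conditionally independent given $\epsilon$. Put $Y_{-1}=0$, $\mu_{-1}=0$ and
$\bar e_{-1}=\E\|z(a^*)\|^2$. Conditional independence gives
$\mathsf I(Y_k-Y_{k-1};\epsilon)\leq\mu_k+\mu_{k-1}$. By
Lemma~\ref{lem:aux}(i),
\[
\E\langle Y_\kappa,\epsilon\rangle
\leq3\sum_{k=0}^\kappa\sqrt{2(\mu_k+\mu_{k-1})}\,
\big(\sqrt{\bar e_k}+\sqrt{\bar e_{k-1}}\big).
\]
From \eqref{eq:telescope} and the definition of $\Gamma$ we have
\[
\sum_{k=0}^\kappa2^{-k}(\mu_k+\mu_{k-1})\leq3h,\qquad
\sum_{k=0}^\kappa2^k\big(\sqrt{\bar e_k}+\sqrt{\bar e_{k-1}}\big)^2\leq6\Gamma .
\]
The Cauchy--Schwarz inequality now gives
$\E\langle Y_\kappa,\epsilon\rangle\leq18\sqrt{h\Gamma}$. Since
$n\leq2^\kappa$, we also have
$\E\langle z(a^*)-Y_\kappa,\epsilon\rangle\leq3\sqrt{n\bar e_\kappa}\leq3\sqrt\Gamma$.
Finally, by the symmetry of $\epsilon$, any fixed $a_0\in T$ satisfies
\[
\E\max_a|\langle z(a),\epsilon\rangle|
\leq2\,\E\langle z(a^*),\epsilon\rangle+\|z(a_0)\| ,
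\]
and $\|z(a_0)\|\leq\sqrt\Gamma$.
\end{proof}

To bound $\Gamma$ we need the errors of a learner at different sample sizes to
be almost orthogonal. This holds because their supports have very different
sizes.

\begin{lemma}\label{lem:column}
Let $\cB\subseteq\{0,1\}^n$ have VC dimension at most $v$, where
$1\leq v\leq n$. For $b\in\cB$ let $r_k=b-\hat b$ be the error of the rule in
Theorem~\ref{thm:hanneke} with $s=2^k$, and put
\[
Q_b=bb^\top+\sum_{k=0}^\kappa2^k\,\E\,r_kr_k^\top .
\]
Then
\[
\E\max_{b\in\cB}\langle Q_b\epsilon,\epsilon\rangle\leq Cnv\ln\frac{en|\cB|}{v}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:aux}(ii) it suffices to show that
$\tr Q_b\leq Cnv\ln(en/v)$ and $\|Q_b\|\leq Cnv$. Let
$N_k=\|r_k\|_1=\|r_k\|^2$. Integrating the tail bound, we obtain
\[
\tr Q_b\leq n+\sum_{k=0}^\kappa\min\big\{2^kn,\ C_0n(v+1)\big\}
\leq Cnv\ln\frac{en}{v}.
\]

For the operator norm fix a unit vector $x$. Let $x_1^*\geq x_2^*\geq\dots$ be
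the absolute values of its coordinates, continued by zeros, and let
$\xi_l=\sum_{i\leq2^l}x_i^*$. The Cauchy--Schwarz inequality gives
$\xi_l^2\leq2\cdot2^{l/2}\sum_{i\leq2^l}\sqrt i\,(x_i^*)^2$, and hence the
Hardy inequality
\begin{equation}\label{eq:hardy}
\sum_{l\geq0}2^{-l}\xi_l^2
\leq2\sum_i\sqrt i\,(x_i^*)^2\sum_{l:\,2^l\geq i}2^{-l/2}\leq7 .
\end{equation}
If $2^{l-1}<N_k\leq2^l$, then $|\langle x,r_k\rangle|\leq\xi_l$. Put
$\theta=2C_0n2^{-l}$ and $\psi(t)=\min\{1,e^{v-t/\theta}\}$.
Theorem~\ref{thm:hanneke} gives $\Pr\{N_k>2^{l-1}\}\leq\psi(2^k)$. As $\psi$ is
nonincreasing,
\[
\sum_k2^k\Pr\{N_k>2^{l-1}\}\leq2\int_0^\infty\psi(t)\,dt=4C_0n(v+1)2^{-l}.
\]
Together with \eqref{eq:hardy} this yields
\[
\langle Q_bx,x\rangle\leq n+\sum_{l\geq0}\xi_l^2\sum_k2^k\Pr\{N_k>2^{l-1}\}
\leq n+28C_0n(v+1).
\]
\end{proof}

\subsection{Data and Distribution Dependent Bounds}\label{sec:bounds}

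\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on $\epsilon$ and apply Lemma~\ref{lem:key} to the signs
$\epsilon'$. Take $T=\cA$, let $\rho_i(A)$ be the $i$-th row of $A$, and let
$z(A)=A^\top\epsilon$. Then $nh=\sum_i\ln|\cA_{i\cdot}|$.

For every $j$, the first $2^k$ observations contain the labelled sample
$(\iota_t,A_{\iota_tj})_{t\leq2^k}$ of the $j$-th column. Let $\hat b$ be the
output of the rule in Theorem~\ref{thm:hanneke} for the class $\cA_{\cdot j}$,
and define the $j$-th coordinate of $\hat z_k$ to be
$\langle\hat b,\epsilon\rangle$. If $Q^j_b$ denotes the matrix of
Lemma~\ref{lem:column} for this class, then
\[
\Gamma=\max_{A\in\cA}\sum_j\big\langle Q^j_{A_{\cdot j}}\epsilon,\epsilon\big\rangle
\leq\sum_j\max_{b\in\cA_{\cdot j}}\big\langle Q^j_b\epsilon,\epsilon\big\rangle .
\]
Hence $\E\Gamma\leq Cn\sum_jv_j\ln(en|\cA_{\cdot j}|/v_j)$. By
Lemma~\ref{lem:key} and Jensen's inequality,
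$\cS(\cA)\leq C\sqrt{(h+1)\E\Gamma}$, which is the first assertion. The second
follows from Sauer's lemma, by which $\ln|\cA_{i\cdot}|\leq u_i\ln(en/u_i)$
and $\ln|\cA_{\cdot j}|\leq v_j\ln(en/v_j)$.
\end{proof}

The passage to U-statistics uses standard tools. A chaos of order two suffices
for every $d$.

\begin{lemma}\label{lem:reduction}
Let $\mathbf X,\mathbf Y$ and $W'$ be independent, with laws $P^n$, $P^n$ and
$P^{d-2}$, and let $\cA=\{(f(X_i,Y_j,W'))_{i,j}:f\in\cF\}$. Then
\[
\Delta_n\leq C_d\Big(\frac{\E\,\cS(\cA)}{n^2}+\frac1n\Big).
\]
\end{lemma}

\begin{proof}
By monotone convergence we may assume that $\cF$ is finite. Hoeffding's
decomposition reads
\[
U_nf-P^df-L_nf=\sum_{k=2}^d\binom dkU_n^{(k)}(\pi_kf),
\]
where $U_n^{(k)}$ is the U-statistic of order $k$ and
\[
\pi_kf(x_1,\dots,x_k)=
\big((\delta_{x_1}-P)\otimes\dots\otimes(\delta_{x_k}-P)\otimes P^{d-k}\big)f .
\]
By the decoupling inequality \cite[Theorem 3.1.1]{dlPG}, the expected supremum
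of $|U_n^{(k)}(\pi_kf)|$ is at most $C_d$ times the same quantity with the $k$
arguments taken from $k$ independent samples. We have $|\pi_kf|\leq2^k$, and at
most $k^2n^{k-1}$ index tuples contain a repetition. Adding these tuples, we
get
\[
\E\sup_f\big|U_n^{(k)}(\pi_kf)\big|
\leq C_d\,\E\sup_f\Big|\Big(\bigotimes_{l=1}^k(P_n^{(l)}-P)\otimes P^{d-k}\Big)f\Big|
+\frac{C_d}{n},
\]
with independent empirical measures $P_n^{(l)}$. For $l\geq3$ we bound the
variation of $P_n^{(l)}-P$ by $P_n^{(l)}+P$, whose mean is $2P$. The last
expectation is then at most
\[
2^{k-2}\,\E\sup_f\big|\big((P_n^{(1)}-P)\otimes(P_n^{(2)}-P)\big)f(\cdot,\cdot,W')\big| .
\]
Symmetrization in each of the two samples bounds this by
$2^kn^{-2}\E\,\cS(\cA)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dist}]
Let $\cA$ be as in Lemma~\ref{lem:reduction}, and let $\cA^t$ consist of the
matrices $(\one\{A_{ij}>t\})_{i,j}$ with $A\in\cA$. Then
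$\cS(\cA)\leq\int_0^1\cS(\cA^t)\,dt$. The $i$-th rows of $\cA^t$ have VC
dimension at most $v(X_i,W')$, and the $j$-th columns have VC dimension at
most $v(Y_j,W')$. Theorem~\ref{thm:main} gives
\[
\cS(\cA)\leq C\ln(en)\sqrt{\sum_iv(X_i,W')}\ \sqrt{\sum_jv(Y_j,W')^2}.
\]
Taking expectations and using the Cauchy--Schwarz inequality, we obtain
\eqref{eq:dist}. For constant $v\leq n$, Theorem~\ref{thm:main} gives
$\cS(\cA)\leq Cv^{3/2}n\ln(en/v)$ instead.
\end{proof}

\subsection{The Lower Bound}

We construct a class which gains an amount of order $n$ at every level of a
binary tree.

\medskip

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The class.} Write $x|k$ for the first $k$ symbols of a binary sequence
$x$, and $\ell(x,y)$ for the length of the longest common prefix of $x$ and
$y$. Let $m$ be even and let $\pi$ be an automorphism of the binary tree of
depth $m$, that is, a permutation of the words of length at most $m$ which
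preserves lengths and prefixes. Put
\[
g_\pi(x,y)=\sum_{k<m,\ k\ \mathrm{even}}
\Big(\one\{\pi(x|k)=y|k\}-\one\{\pi(x|k+1)=y|k+1\}\Big).
\]
Let $G$ be the countable set of all these functions, for all even $m$.

If one argument of $g_\pi$ is fixed, we get a function of the form
\[
y\mapsto\one\{\ell(u,y)\text{ is even and less than the length of }u\}
\]
for a finite word $u$. Consider $q$ distinct sequences, and let $B$ be the set
of those which maximize $\ell(u,\cdot)$. This set consists of all the given
sequences with a certain prefix. Such sets are nested or disjoint, so there are
at most $2q-1$ possibilities for $B$. The function is constant on $B$. Outside
$B$ it is determined by $B$, because there $\ell(u,y)=\ell(y_0,y)$ for any
$y_0\in B$, and this number is less than the length of $u$. Hence at most
$4q-2$ patterns occur, and four points cannot be shattered.

Let $\cX=\{1,\dots,2r\}\times\{-1,1\}\times\{0,1\}^{\mathbb N}$, with the
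uniform product measure $P$. We call the first coordinate the group of a point
and the second its sign. For every array $(g_{ab})_{a\leq r<b}$ of members of
$G$ define
\[
f\big((a,\sigma,x),(b,\tau,y)\big)=\one\{\sigma=\tau\}\,g_{ab}(x,y),
\qquad a\leq r<b .
\]
Extend $f$ symmetrically, and by zero to the remaining pairs of groups. Let
$\cF$ be the resulting class. A set shattered by a slice meets at most $r$
groups, in at most three points each. So $v_\cF\leq3r$.

\emph{Reduction to one pair of groups.} Using
$\one\{\sigma=\tau\}=\sigma\tau/2+1/2$, write $f=f'+f''$. We have
$P^2f'=L_nf'=0$, and $U_nf'$ has mean zero when only the signs are averaged.
The function $f''$ does not depend on the signs. By Jensen's inequality the
expected supremum of the remainder of $f''$ is at most $\Delta_n$, and
therefore $\E\sup|U_nf'|\leq2\Delta_n$. If $X_i=(a_i,\sigma_i,x_i)$, then
\[
n(n-1)U_nf'=\sum_{a\leq r<b}\ \sum_{i:\,a_i=a}\ \sum_{j:\,a_j=b}
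\sigma_i\sigma_j\,g_{ab}(x_i,x_j).
\]
The $r^2$ functions $g_{ab}$ can be chosen separately. With $N=n/(2r)$, it
suffices to show that the supremum of each inner double sum has expectation at
least $cN\ln N$ when $N\geq C$.

\emph{Choice of the automorphism.} Fix $a$ and $b$. For a word $I$, let $S(I)$
be the sum of the signs of the points in group $a$ whose sequence begins with
$I$. Let $D(I)=S(I0)-S(I1)$. Define $S'$ and $D'$ in the same way for group
$b$. Given $\pi$, put
\[
\alpha_k=\sum_{|I|=k}S(I)S'(\pi I),\qquad
\gamma_k=\sum_{|I|=k}|D(I)D'(\pi I)| .
\]
For $g_{ab}=g_\pi$, the double sum is the sum of $\alpha_k-\alpha_{k+1}$ over
the even $k<m$.

We build $\pi$ from the root downwards. If $\pi I=J$, the two ways of matching
the children of $I$ and $J$ contribute
$\frac12\big(S(I)S'(J)\pm D(I)D'(J)\big)$ to $\alpha_{k+1}$. Choose the smaller
value if $k=|I|$ is even and the larger one if $k$ is odd. For even $k$ this
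gives $2\alpha_{k+1}=\alpha_k-\gamma_k$ and
$2\alpha_{k+2}=\alpha_{k+1}+\gamma_{k+1}$, so that
\[
\gamma_k+\gamma_{k+1}=3(\alpha_k-\alpha_{k+1})-2(\alpha_k-\alpha_{k+2}).
\]
The double sum therefore equals
\begin{equation}\label{eq:gain}
\frac13\sum_{k<m}\gamma_k+\frac23(\alpha_0-\alpha_m).
\end{equation}

\emph{The gain at each level.} Whatever $\pi$ is,
$2|\alpha_k|\leq\sum_{|I|=k}(S(I)^2+S'(I)^2)$, so $\E|\alpha_k|\leq N$. Let $m$
be the largest even integer with $N2^{-m}\geq64^2$. For $|I|=k<m$, the variable
$D(I)$ is a sum of iid symmetric variables with values in $\{-1,0,1\}$, and its
variance is $N2^{-k}$. By the Berry--Esseen theorem,
\[
\Pr\Big\{|D(I)|<\tfrac1{32}\sqrt{N2^{-k}}\Big\}\leq\frac1{32}+\frac2{64}=\frac1{16}.
\]
The same holds for $D'$. By Markov's inequality, with probability at least
$1/2$, at most a quarter of the $|D(I)|$ and at most a quarter of the $|D'(J)|$
at level $k$ fall below this threshold. On that event every matching has at
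least $2^{k-1}$ pairs in which neither does. Hence $\E\gamma_k\geq N/4096$.

The expectation of \eqref{eq:gain} is thus at least $N(m/12288-4/3)$. Since
$m\geq\log_2N-14$, this is at least $cN\ln N$ for $N\geq C$.
\end{proof}

By Lemma~\ref{lem:reduction}, the logarithm in Theorem~\ref{thm:main} is
necessary as well.

\subsection{The Characterization}

\begin{proof}[Proof of Corollary~\ref{cor:char}]
Theorem~\ref{thm:dist} and \eqref{eq:linear} show that (i) implies (iii), and
(iii) clearly implies (ii).

For completeness we prove that (ii) implies (i). Since
$|U_nf-P_n^df|\leq d^2/n$, condition (ii) says that
$\eta_n=\sup_P\E\sup_f|P_n^df-P^df|$ tends to zero. Suppose that the slice at
$w=(w_2,\dots,w_d)$ shatters $2n$ points. Let $Q$ be uniform on these points,
and let $Q_n$ be the empirical measure of $n$ draws from $Q$. Then
$\sup_f|(Q_n-Q)f(\cdot,w)|\geq1/2$. With $\delta_J=\sum_{l\in J}\delta_{w_l}$,
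polarization gives
\[
d!\,(Q_n-Q)f(\cdot,w)=\sum_{J\subseteq\{2,\dots,d\}}(-1)^{d-1-|J|}
\big((Q_n+\delta_J)^d-(Q+\delta_J)^d\big)f .
\]
Fix $J$, and put $q=|J|+1$ and $P=(Q+\delta_J)/q$. In a sample of size $qn$
from this mixture, the number of draws from each component has mean $n$ and
variance at most $n$. Using the same draws from $Q$, we can couple $P_{qn}$ and
$(Q_n+\delta_J)/q$ so that their difference has expected variation norm at most
$n^{-1/2}$. The term indexed by $J$ thus has expected supremum at most
$q^d(\eta_{qn}+dn^{-1/2})$. It follows that
$1/2\leq(2d)^d(\max_{q\leq d}\eta_{qn}+dn^{-1/2})$, which bounds $n$.

Next assume (i) and fix $P$. Since $\sqrt n\Delta_n\to0$, it suffices to prove
the central limit theorem for $\sqrt nL_n$. Its finite dimensional laws
converge. We check total boundedness and asymptotic equicontinuity in
$L_1(P^d)$, see \cite[Section 1.5]{vdVW}.

By Sauer's lemma the class $\{|f-f'|:f,f'\in\cF\}$ satisfies (i), and hence
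(ii). For every $\delta>0$ there is therefore a sample with
$P^d|f-f'|\leq U_n|f-f'|+\delta$ for all $f,f'$. The members of $\cF$ have
finitely many restrictions to this sample, so $\cF$ is totally bounded.

Let $\omega_n(w,\delta)$ be the supremum of
$\sqrt n\,|(P_n-P)(f-f')(\cdot,w)|$ over the pairs with
$P|f-f'|(\cdot,w)\leq\delta$. If $P^d|f-f'|\leq\delta^2$, this constraint holds
outside a set of $w$ of measure at most $\delta$. Consequently
\[
\sqrt n\,|L_n(f-f')|\leq d\int\omega_n(w,\delta)\,dP^{d-1}(w)
+d\Big(\delta\int\omega_n(w,1)^2\,dP^{d-1}(w)\Big)^{1/2}.
\]
Each slice is a VC class of sets. So $\E\omega_n(w,1)^2\leq C\sup v_\cF$ and
$\lim_{\delta\to0}\limsup_n\E\omega_n(w,\delta)=0$ for every $w$ \cite{vdVW}.
Fatou's lemma and dominated convergence give equicontinuity.

Finally let $d=2$. If (i) holds, the last assertion is
Theorem~\ref{thm:main}. Otherwise choose $w$ and points $x_1,\dots,x_n$
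shattered by the slice at $w$, and let all $y_j$ equal $w$. By Khintchine's
inequality the chaos is at least
$(n/2)\,\E|\sum_j\epsilon_j'|\geq n^{3/2}/\sqrt8$.
\end{proof}

\section{Extension to Polynomial Covering Numbers}\label{sec:ext}

In statistics the usual assumption on a real valued class is that its covering
numbers grow polynomially \cite{NP,Sherman,CK}. This assumption, too, is needed
only for the slices, at the price of a further logarithm.

\begin{theorem}\label{thm:ext}
Let $\cA\subseteq[0,1]^{n\times n}$ and $h\geq1$. Suppose that each of the sets
$\cA_{i\cdot}$ and $\cA_{\cdot j}$ has a $1/n$-net in the maximum norm with at
most $e^h$ elements. Then
\[
\cS(\cA)\leq Cnh^{3/2}\sqrt{\ln(en)} .
\]
Consequently, let $a\geq e$ and $v\geq1$, and suppose that every slice of $\cF$
has $L_2(Q)$-covering numbers at most $(a/\eta)^v$, for all $0<\eta\leq1$ and
all finitely supported probability measures $Q$. Then
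\[
\Delta_n\leq C_d\,\frac{v^{3/2}\ln^2(an)}{n}.
\]
\end{theorem}

\begin{proof}
We may assume that $\cA$ is finite and that the nets lie in $[0,1]^n$. Let
$\rho_i(A)$ and $b_j(A)$ be net points within $1/n$ of the $i$-th row and the
$j$-th column of $A$. Put $z(A)_j=\langle b_j(A),\epsilon\rangle$. Replacing
$A^\top\epsilon$ by $z(A)$ changes the chaos by at most $n$.

Given $s=2^k$ observations, let $\hat b_j$ be the first point of the $j$-th
column net whose $\iota_t$-th coordinate is within $2/n$ of
$\rho_{\iota_t}(A)_j$ for all $t\leq s$. The point $b_j(A)$ has this property.
So $\hat b_j$ exists, and it differs from $b_j(A)$ by at most $4/n$ at the
sampled coordinates. Let $p$ be the fraction of all coordinates at which they
differ by more than $4/n$. A union bound gives $\Pr\{p>\tau\}\leq e^{h-s\tau}$.
Since $s<2n$,
\[
\E\|b_j(A)-\hat b_j\|^2\leq\frac{n(h+1)}{s}+\frac{16}{n}\leq\frac{Cnh}{s}.
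\]

Let $\Lambda_j$ be the maximum of $\langle b-b',\epsilon\rangle^2/\|b-b'\|^2$
over distinct points $b,b'$ of the $j$-th column net with the origin adjoined,
and zero if there is no such pair. Lemma~\ref{lem:aux}(ii) gives
$\E\Lambda_j\leq Ch$. Apply Lemma~\ref{lem:key} to the signs $\epsilon'$, with
the estimator whose $j$-th coordinate is $\langle\hat b_j,\epsilon\rangle$.
Then
\[
\Gamma\leq\big(n+C(\kappa+1)nh\big)\sum_j\Lambda_j ,
\]
so $\E\Gamma\leq Cn^2h^2\ln(en)$. This proves the first assertion.

An $n^{-3/2}$-net in $L_2$ of the empirical measure of $n$ points is a
$1/n$-net in the maximum norm on these points. The second assertion thus
follows from Lemma~\ref{lem:reduction}, with $h=v\ln(an^{3/2})$.
\end{proof}

Small Rademacher averages of the slices would not be enough. For
$\cA=\{0,n^{-1/2}\}^{n\times n}$ every set of rows or columns satisfies
$\E\sup_b|\langle b,\epsilon\rangle|\leq\sqrt n$, as a VC class does up to a
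constant, and yet $\cS(\cA)\geq n^{3/2}/2$.

\section{Conclusion and Future Work}

A U-process can be linearized under a condition on one argument at a time. The
error is of order $\ln n/n$, this order is attained, and the slice dimension
need only have a finite second moment. For binary valued classes, bounded slice
dimension is also necessary for distribution free uniform convergence. For
such classes on pairs, the worst case chaos never grows at a rate strictly
between $n\ln n$ and $n^{3/2}$.

We have not determined the dependence on the dimension, which lies between $v$
and $v^{3/2}$. We expect $v$ to be correct. Such an improvement might also
allow a first moment in Theorem~\ref{thm:dist}. The exact power of the
logarithm in Theorem~\ref{thm:ext} is open as well. A harder problem is to
describe $\Delta_n$ up to constants for a fixed distribution, where the slice
condition is sufficient but not necessary.

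\end{document}
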